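# Pessimism-Based Bayesian Learning: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short, self-contained proof of the regret theorem of Zhou, Qi, Shi and Li (2023) for pessimism-based Bayesian learning. The original proof relies on a variational Bernstein–von Mises theorem and on approximating the minimizer of the mean reward at every state-action pair. We use neither. Coverage of the credible set follows from one application of dominated convergence, and the Monte Carlo error is controlled by one draw near the true parameter. The theorem needs one clarification: with finitely many draws, its inequality can fail in a nonlinear model. We prove it in the limit of many draws in general. We prove it with no remainder for exact minimization, for linear models, and for nondegenerate models with finitely many actions.

## 1 INTRODUCTION

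Medical records rarely show every treatment applied to every kind of patient. A rule learned from them may therefore favor a treatment only because its effect is poorly estimated. Pessimism-based Bayesian learning (PBL), introduced by Zhou et al. (2023), guards against this by scoring each treatment with its smallest mean reward over a credible ellipsoid. Their Theorem 1 bounds the regret by the estimation error at the optimal action alone, and gives the rate $p^{1/2}n^{-1/2}$ for a linear model with $p$ basis functions. In this article, we prove that theorem from elementary probability.

### 1.1 Related Work

**Analysis of PBL.** Zhou et al. (2023) obtain coverage from Corollary 7 of Wang and Blei (2019). They then approximate each constrained minimizer by a posterior draw, using Lipschitz and small-box estimates. Finally they decompose the regret and invoke the corollary again for the rate. We know of no later proof.

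**Pessimism in offline learning.** The passage from a lower confidence bound to a regret bound is standard, as is the Cauchy–Schwarz bound for a linear model. We take both from Jin et al. (2021), Xie et al. (2021) and Li et al. (2022). The difficulty specific to PBL is to show that posterior draws supply the lower bound.

**Bernstein–von Mises theorems.** The theorem of Wang and Blei builds on Kleijn and van der Vaart (2012) and on an analysis of Kullback–Leibler minimizers. Brunel (2026) gives a direct proof of posterior normality for log-concave models, a restriction that PBL does not make.

The shortest route we know under the present assumptions is Le Cam's, as presented by van der Vaart (1998, Chapter 10). It starts from local asymptotic normality and contiguity. It constructs uniformly consistent tests and upgrades them to exponential tests. It then compares posteriors conditioned on slowly growing balls, and repeats the tail argument to obtain moments.

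Our Proposition 1 is thus classical, and so are the ideas in its proof. Exponential tilting with truncation is due to Le Cam (see Le Cam and Yang, 2000). Controlling likelihood ratios by a test goes back to Schwartz (1965) and Le Cam, and a bounded score is used for this purpose in van der Vaart (1998, Lemma 10.3). Ibragimov and Has'minskii (1981) also work with integrals of the unnormalized likelihood ratio.

### 1.2 Our Proposal and Contributions

We make two simplifications.

First, a single bounded statistic gives an integrable bound on the expected likelihood ratio over the whole parameter space. Dominated convergence then yields the posterior's mass, mean and covariance together. No log-likelihood expansion, contiguity, conditioned posterior or growing radius is needed.

Second, we do not approximate the minimizers, which vary with the state and action. The algorithm's minimum lies below the value at every retained draw, so one draw near the true parameter serves all states and actions.

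The complete proof consists of inequality (1) and Appendices B.1–B.3. If posterior normality is quoted, as it is in the original proof, only (1) and the short arguments in B.2 and B.3 remain. Appendix A contains extensions that the main proof does not use.

## 2 PRELIMINARIES

### 2.1 The Bayesian Model

We observe independent copies $O_1,\dots,O_n$ of a state, action and reward $O=(S,A,R)$. The model for the conditional reward density is $p_w(o)=p(r\mid s,a,w)$, with $w\in\Theta\subset\mathbb R^p$ and prior $\Pi$. We view $p_w$ as a density of $O$ with respect to $\mu$, the product of the law of $(S,A)$ and a dominating measure for rewards.

Write $f(s,a,w)$ for the model's conditional mean, and $Q(s,a)=\mathbb E(R\mid S=s,A=a)$ for the true one. In the Bayesian linear basis model (BLBM), $f(s,a,w)=w^\top\phi(s,a)$. As usual, greedy policies are assumed to exist, and policies and suprema are assumed measurable.

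### 2.2 The Pessimism Principle

Let $\pi^*$ be greedy for $Q$, and let $\widehat\pi$ be greedy for an estimate $\widehat f_L$. Averaging over a new state with the estimate held fixed, define

$$
\mathcal R=\mathbb E_{\pi^*}Q-\mathbb E_{\widehat\pi}Q,\qquad
\mathcal B=\mathbb E_{\pi^*}(Q-\widehat f_L),\qquad
\varepsilon=\mathbb E\sup_a(\widehat f_L-Q)_+(S,a).
$$

These are the average regret, the bound claimed by Zhou et al., and the amount by which $\widehat f_L$ fails to be a lower bound. Since $\widehat\pi$ is greedy,

$$
\mathbb E_{\widehat\pi}Q\ \ge\ \mathbb E_{\widehat\pi}\widehat f_L-\varepsilon\ \ge\ \mathbb E_{\pi^*}\widehat f_L-\varepsilon,
\qquad\text{so}\qquad \mathcal R\le\mathcal B+\varepsilon. \tag{1}
$$

## 3 BAYESIAN LEARNING WITH PESSIMISM

We recall the method of Zhou et al. Fix $\alpha\in(0,1)$, and let $q$ be the $(1-\alpha)$-quantile of $\chi^2_p$.

**Algorithm 1 (PBL).**

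1. Compute the posterior mean $\widehat w$ and covariance $\widehat\Sigma$, and set $\mathcal W=\{w\in\Theta:(w-\widehat w)^\top\widehat\Sigma^{-1}(w-\widehat w)\le q\}$.
2. Draw $w_1,\dots,w_N$ independently from the posterior, or from $\mathcal N(\widehat w,\widehat\Sigma)$, and retain those in $\mathcal W$.
3. Let $\widehat f_L(s,a)$ be the minimum of $f(s,a,w_j)$ over the retained draws, and return its greedy policy $\widehat\pi$.

The *exact version* takes the infimum over all of $\mathcal W$ instead. It is the version for which Zhou et al. derive the BLBM rate.

**A toy example.** Take one state and two equally likely actions, with Bernoulli rewards of means $3/4+w^2$ and $1/2+w$. Let the prior be uniform on $[-1/8,1/8]$, and let the true parameter be $0$. All the assumptions below hold, and the first action is optimal. Almost surely no draw equals $0$. Hence, whenever a draw is retained,

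$$
\mathcal B=-\min_{w_j\in\mathcal W}w_j^2<0\le\mathcal R .
$$

So $\mathcal R\le\mathcal B$ fails for all finite $n$ and $N$, as does the exact lower bound in Proposition 2 of Zhou et al. The gap in their proof is the step from an arbitrarily small slack to zero slack. For general models, "as $N\to\infty$" in their theorem must therefore refer to the inequality in the limit.

## 4 THEORY

Our first assumption is Assumption 1 of Zhou et al.

**Assumption 1.**

(i) The true conditional reward density is $p_{w_0}$ for some $w_0\in\Theta$.

(ii) $\Theta$ is compact, $p_w(o)$ is continuous in $w$, and distinct parameters give distinct laws of $O$.

(iii) There is a square-integrable score $g$, with $I=\mathbb E gg^\top$ nonsingular, such that in $L^2(\mu)$,
$$
\sqrt{p_{w_0+u}}=\sqrt{p_{w_0}}\,(1+\tfrac12u^\top g)+o(|u|).
$$

(iv) On a ball $U\subset\Theta$ centered at $w_0$, the prior has a Lebesgue density $\lambda$ that is continuous and positive at $w_0$.

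We shrink $U$ so that $\lambda$ is bounded above and away from zero on it.

**Assumption 2.** $\omega(w):=\mathbb E\sup_a|f(S,a,w)-Q(S,a)|\to0$ as $w\to w_0$.

This is weaker than the uniform Lipschitz property that the original proof uses without listing it. It follows from Assumption 1 when rewards are bounded and there are finitely many actions. For BLBM it says that $\mathbb E\sup_a|\phi(S,a)|<\infty$.

We first establish coverage.

**Proposition 1.** *Under Assumption 1, $\sqrt n(\widehat w-w_0)\Rightarrow\mathcal N(0,I^{-1})$, and $n\widehat\Sigma\to I^{-1}$ in probability. Consequently, the event*
$$
\Omega_n=\{(w_0-\widehat w)^\top\widehat\Sigma^{-1}(w_0-\widehat w)<q\}
$$
*has probability tending to $1-\alpha$.*

We next control the Monte Carlo error.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and fix $n$. Almost surely on $\Omega_n$, we have $\varepsilon\to0$ as $N\to\infty$. For BLBM, $\varepsilon=0$ for all sufficiently large $N$.*

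These give the main theorem. As in the original proof, $N$ tends to infinity before $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. With probability at least $1-\alpha+o(1)$ as $n\to\infty$, the following statements hold.*

*(i) The exact version satisfies*
$$
\mathcal R\le\mathcal B=\mathbb E_{\pi^*}\big[\mathbb E(R\mid S,A)-\widehat f_L(S,A)\big].
$$
*The Monte Carlo version satisfies $\mathcal R\le\mathcal B+\varepsilon$, where $\varepsilon\to0$ as $N\to\infty$ with the data fixed.*

*(ii) For BLBM, both in the exact version and for all sufficiently large $N$,*
$$
\mathcal R\le\mathcal B\le\bar c\,p^{1/2}n^{-1/2},\qquad
\bar c=6\sqrt{\log(e/\alpha)}\;\mathbb E_{\pi^*}(\phi^\top I^{-1}\phi)^{1/2}.
$$

Proposition A1 below removes the remainder in (i) for nondegenerate models with finitely many actions. It also shows that the bound on $\mathcal R$ in (ii) holds with *any* positive constant, so that bound hides no dependence on $p$.

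**Variational approximations.** Theorem 1 remains true if $\widehat w$ and $\widehat\Sigma$ are the parameters of any Gaussian within $o_P(1)$ of the posterior in total variation; see the end of Appendix B.1. This covers full-rank variational fits whenever the theorem of Wang and Blei applies. We use posterior moments as the default, following Algorithm 1 of Zhou et al., because on a compact $\Theta$ every nondegenerate Gaussian has infinite Kullback–Leibler divergence from the posterior. Mean-field fits are generally underdispersed (Wang and Blei, 2019), and we make no claim for them.

**Gaussian priors.** Conjugate BLBM, with prior $\mathcal N(m_0,\Sigma_0)$ and errors $e_i\sim\mathcal N(0,\sigma^2)$, has a noncompact parameter space but is also covered. In that model,
$$
\widehat\Sigma^{-1}=\Sigma_0^{-1}+\sigma^{-2}\sum_i\phi_i\phi_i^\top,\qquad
\widehat w-w_0=\widehat\Sigma\Big\{\Sigma_0^{-1}(m_0-w_0)+\sigma^{-2}\sum_i\phi_ie_i\Big\}.
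$$
Proposition 1 follows from the law of large numbers and the central limit theorem, and the rest of the proof is unchanged.

## 5 DISCUSSIONS

The guarantee for PBL rests on two facts: the true parameter lies inside the ellipsoid, and posterior draws come close to it. Like the original theorem, our result is asymptotic and concerns a fixed, identifiable, correctly specified model. In the multistage extension we also follow Zhou et al. in treating each stage's true parameter as fixed. This is restrictive, because the pseudo-rewards depend on the fits at later stages.

## References

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58, 13–30.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

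Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electronic Journal of Statistics* 6, 354–381.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer.

Li, G., Ma, C. and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

Luedtke, A. and Chambaz, A. (2017). Faster rates for policy learning. arXiv:1704.06431.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 4, 10–26.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *JASA* 114, 1147–1161.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

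Zhou, Y., Qi, Z., Shi, C. and Li, L. (2023). Optimizing pessimism in dynamic treatment regimes: A Bayesian learning approach. *AISTATS*. arXiv:2210.14420.

## A ADDITIONAL THEORETICAL RESULTS

### A.1 Theory for Dynamic Treatment Regimes

Consider $T$ stages, with histories $H_K$, actions $A_K$ and a final reward $V_{T+1}=R$. For $K=T,\dots,1$, the method applies Algorithm 1 at level $\alpha/T$ to $(H_K,A_K,V_{K+1})$ and sets $V_K=\max_a\widehat f_L^{(K)}(H_K,a)$. With the fits held fixed, put
$$
Q_K=\mathbb E(V_{K+1}\mid H_K,A_K),\qquad
\mathcal B_K=\mathbb E_{\pi^*}(Q_K-\widehat f^{(K)}_L),\qquad
\mathcal R=\mathbb E_{\pi^*}R-\mathbb E_{\widehat\pi}R .
$$

**Assumption A1.** The stages use independent samples of size $n$. Given the later fits, stage $K$ satisfies Assumptions 1 and 2 with a fixed parameter $w_0^{(K)}$, and with $\sup_\pi\mathbb E_\pi$ in place of $\mathbb E\sup_a$.

**Theorem A1.** *Under Assumption A1,*
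$$
\liminf_{n\to\infty}\ \inf_{\eta>0}\ \liminf_{N\to\infty}\ \mathbb P\Big(\mathcal R\le\sum_{K=1}^T\mathcal B_K+\eta\Big)\ge1-\alpha .
$$
*For the exact version and for BLBM, one may set $\eta=0$. For BLBM, the event may also include $\sum_K\mathcal B_K\le\bar c\,Tp^{1/2}n^{-1/2}$, where $\bar c$ is the largest stagewise constant at level $\alpha/T$.*

### A.2 Refinements for Contextual Bandit

**Proposition A1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose there are finitely many actions and $f$ is continuous in $w$. Suppose also that, on a set of states of positive probability, $w_0$ is not a local minimizer of $f(s,\pi^*(s),\cdot)$. Then, with probability at least $1-\alpha+o(1)$, we have $\mathcal R\le\mathcal B$ for all sufficiently large $N$.*

*(b) For BLBM, $\mathcal R=o_P(n^{-1/2})$, both in the exact version and on the event that some draw is retained.*

*(c) Let $n,N\to\infty$ at any relative rate. For BLBM, $\mathbb P(\Omega_n\cap\{\varepsilon>0\})\to0$. For any model with $\omega(w)=O(|w-w_0|)$, we have $\varepsilon1_{\Omega_n}=o_P(n^{-1/2})$.*

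Part (b) is an analogue of the margin-free result of Luedtke and Chambaz (2017) for empirical risk minimization.

## B PROOFS

We use three textbook results.

- **Hoeffding's inequality** (Hoeffding, 1963). For independent $X_i\in[-1,1]$ and $t\ge0$, $\mathbb P\{\sum_{i=1}^n(X_i-\mathbb EX_i)\le-t\sqrt n\}\le e^{-t^2/2}$.
- **Scheffé's lemma.** Probability densities that converge pointwise to a probability density converge in $L^1$.
- **The continuity theorem.** Pointwise convergence of moment generating functions to that of a Gaussian implies convergence in distribution.

### B.1 Proof of Proposition 1

Translate so that $w_0=0$. Write $\mathbb E_w,\mathbb P_w$ for sampling from $p_w$, and omit the subscript when $w=0$. Squaring Assumption 1(iii) and using Cauchy–Schwarz gives
$$
p_w=p_0(1+w^\top g)+o(|w|)\quad\text{in }L^1(\mu). \tag{2}
$$
Integrating shows that $\mathbb Eg=0$. Let $g_n$ be $g1\{|g|\le n^{1/4}\}$ minus its mean, so that $g_n\to g$ in $L^2(\mathbb P)$. In the coordinate $h=\sqrt n\,w$, put
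$$
\Delta_n=\frac1{\sqrt n}\sum_ig_n(O_i),\qquad
L_n(h)=\prod_i\frac{p_{h/\sqrt n}(O_i)}{p_0(O_i)},\qquad
G_n(h)=e^{h^\top\Delta_n-h^\top Ih/2}.
$$

**Step 1: the pointwise limit.** Fix $h$ and let $x=h^\top g_n/\sqrt n$. Then $\mathbb Ex=0$, $\sup|x|\to0$ and $n\mathbb Ex^2\to h^\top Ih$. Hence $z:=\mathbb Ee^x=1+h^\top Ih/(2n)+o(1/n)$, and
$$
\mathbb Ee^{h^\top\Delta_n}=z^n\to e^{h^\top Ih/2}.
$$
In particular, $\Delta_n\Rightarrow\mathcal N(0,I)$.

Since $\mathbb Ex^4=o(1/n)$, the density $\tilde p=p_0e^x/z$ satisfies, in $L^2(\mu)$,
$$
\sqrt{\tilde p}=\sqrt{p_0}\Big(1+\frac{h^\top g}{2\sqrt n}\Big)+o(n^{-1/2})=\sqrt{p_{h/\sqrt n}}+o(n^{-1/2}).
$$
Thus $\int(\tilde p\,p_{h/\sqrt n})^{1/2}d\mu=1-o(1/n)$. The same integral for the two $n$-fold product densities is its $n$th power, which tends to $1$. For any probability densities $a,b$, Cauchy–Schwarz gives $\int|a-b|\le2(2-2\int\sqrt{ab})^{1/2}$. Therefore $\mathbb E|L_n(h)-z^{-n}e^{h^\top\Delta_n}|\to0$. Using the limit of $z^n$, we obtain
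$$
\mathbb E|L_n(h)-G_n(h)|\to0. \tag{3}
$$

**Step 2: the dominating function.** We construct a vector-valued statistic $\psi$ and a constant $c>0$ such that
$$
|\psi|\le1,\qquad\mathbb E\psi=0,\qquad|\mathbb E_w\psi|\ge c|w|\quad\text{for all }w\in\Theta. \tag{4}
$$
Start with $\psi_0=g/(1+|g|)$. By (2), the derivative of $w\mapsto\mathbb E_w\psi_0$ at $0$ is the positive definite matrix $\mathbb E[gg^\top/(1+|g|)]$. So $|\mathbb E_w\psi_0-\mathbb E\psi_0|$ is at least a positive multiple of $|w|$ on some open ball about $0$.

For each $w$ outside this ball, some event has different probabilities under $p_w$ and $p_0$. By Scheffé's lemma, the same event works near $w$. By compactness, finitely many events suffice. Append their indicators to $\psi_0$, then center and rescale to obtain $\psi$. Outside the ball, $|\mathbb E_w\psi|/|w|$ is continuous and positive on a compact set. This proves (4).

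Fix $M>0$ and let
$$
C_n=\Big\{|\Delta_n|\le M,\ \Big|\sum_i\psi(O_i)\Big|\le M\sqrt n\Big\}.
$$
By Chebyshev's inequality, $\mathbb P(C_n^c)\le(\operatorname{tr}I+1)/M^2$. For $w=h/\sqrt n\ne0$, project $\sum_i\psi(O_i)$ on the direction of $\mathbb E_w\psi$. This projection has mean at least $c|h|\sqrt n$ under $\mathbb P_w$, and is at most $M\sqrt n$ on $C_n$. A change of measure and Hoeffding's inequality give the first bound below, and the second is immediate:
$$
\mathbb E[1_{C_n}L_n(h)]\le\mathbb P_w(C_n)\le e^{-(c|h|-M)_+^2/2},\qquad
1_{C_n}G_n(h)\le e^{M|h|-h^\top Ih/2}. \tag{5}
$$

**Step 3: integration.** Let $\nu_n$ be the image of $n^{p/2}\Pi$ under $w\mapsto\sqrt n\,w$. The posterior of $h$ is proportional to $L_n\,d\nu_n$. On $\sqrt n\,U$, the measure $\nu_n$ has density $\lambda_n(h)=\lambda(h/\sqrt n)$; set $\lambda_nL_n=0$ elsewhere. The total variation between $L_n\,d\nu_n$ and $\lambda(0)G_n\,dh$, weighted by $1+|h|^2$, is at most
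$$
D_n=\int(1+|h|^2)\,|\lambda_nL_n-\lambda(0)G_n|\,dh+\int_{(\sqrt nU)^c}(1+|h|^2)L_n\,d\nu_n .
$$
Multiply by $1_{C_n}$ and take expectations inside the integrals. The first term tends to zero by dominated convergence, using (3) and (5). The second tends to zero because $\nu_n$ has mass $n^{p/2}$, while (5) is exponentially small in $n$ outside $\sqrt n\,U$. Since $M$ is arbitrary, $D_n\to0$ in probability.

Completing the square shows that $\lambda(0)G_n\,dh$ is a multiple of $\mathcal N(I^{-1}\Delta_n,I^{-1})$, with a multiplier bounded below by a positive constant. Since $\Delta_n=O_P(1)$, normalizing shows that the posterior of $h$ is within $o_P(1)$ of this Gaussian, both in total variation and in its first two moments. Hence
$$
\sqrt n\,\widehat w=I^{-1}\Delta_n+o_P(1),\qquad n\widehat\Sigma=I^{-1}+o_P(1). \tag{6}
$$
The quadratic form defining $\Omega_n$ therefore converges in distribution to $\chi_p^2$. ∎

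For the remark on variational approximations, consider a Gaussian within $o_P(1)$ of the posterior in total variation. In the coordinate $h-I^{-1}\Delta_n$, it converges in probability to $\mathcal N(0,I^{-1})$. Gaussian laws converge only if their means and covariances do, so its parameters also satisfy (6).

### B.2 Proof of Proposition 2

The likelihood is continuous and almost surely positive at $w_0$. So on $\Omega_n$ there is a ball about $w_0$, contained in $\mathcal W$, on which either sampling law has a positive density. Almost surely the draws are dense in this ball. Every retained draw satisfies $\widehat f_L\le f(\cdot,\cdot,w_j)$, and hence
$$
\varepsilon\le\min_{j\le N:\,w_j\in\mathcal W}\omega(w_j)\to0 .
$$

For BLBM, each of the $2^p$ open orthants with vertex $w_0$ eventually contains a retained draw. Given $(s,a)$, take a draw from an orthant whose signs oppose those of $\phi(s,a)$. Then $(w_j-w_0)^\top\phi(s,a)\le0$. Thus $\widehat f_L\le Q$ everywhere, and $\varepsilon=0$. ∎

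### B.3 Proof of Theorem 1

Work on $\Omega_n$, whose probability tends to $1-\alpha$. In the exact version, $\varepsilon=0$ because $w_0\in\mathcal W$. Part (i) and the first inequality of (ii) now follow from (1) and Proposition 2.

For BLBM, $w_0$ and the minimizing parameter both lie in $\mathcal W$, so Cauchy–Schwarz gives
$$
Q-\widehat f_L\le2\,(q\,\phi^\top\widehat\Sigma\phi)^{1/2}.
$$
By Proposition 1, $\widehat\Sigma\preceq2I^{-1}/n$ with probability tending to one. Markov's inequality for $e^{\chi_p^2/4}$ gives $\alpha\le2^{p/2}e^{-q/4}$, and so $q\le4p\log(e/\alpha)$. Substitute these two bounds and take $\mathbb E_{\pi^*}$. ∎

### B.4 Proof of Theorem A1

Let $\varepsilon_K=\sup_\pi\mathbb E_\pi(\widehat f_L^{(K)}-Q_K)_+$. For every policy $\pi$, telescoping gives
$$
\mathbb E_\pi R-\mathbb EV_1=\sum_K\mathbb E_\pi(Q_K-V_K).
$$
We always have $V_K\ge\widehat f_L^{(K)}(H_K,A_K)$, with equality under $\widehat\pi$. So the sum is at most $\sum_K\mathcal B_K$ for $\pi^*$, and at least $-\sum_K\varepsilon_K$ for $\widehat\pi$. Thus $\mathcal R\le\sum_K(\mathcal B_K+\varepsilon_K)$.

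By Assumption A1, the conditional law of each stage's sample does not depend on the later fits or on $N$. Apply Propositions 1 and 2 and the bound in B.3 at each stage, with level $\alpha/T$, and take a union bound. ∎

### B.5 Proof of Proposition A1

Let $\rho=\sup_{w\in\mathcal W}|w-w_0|$. By Proposition 1, $\rho=O_P(n^{-1/2})$.

**(a)** By continuity and finiteness of the action set, each state $s$ has a $\delta(s)>0$ such that $\widehat\pi(s)$ is optimal whenever $\rho\le\delta(s)$. Choose $\delta>0$ and a set $\mathcal S_0$ of positive probability on which $\delta(s)\ge\delta$ and $w_0$ is not a local minimizer. Work on $\Omega_n\cap\{\rho\le\delta\}$. The regret vanishes on $\mathcal S_0$, and the argument for (1) applies off $\mathcal S_0$. Therefore
$$
\mathcal R\le\mathcal B+\varepsilon-\mathbb E_{\pi^*}\big[1_{\mathcal S_0}(Q-\widehat f_L)_+\big].
$$
The last integrand is nondecreasing in $N$. It is eventually positive at each $s\in\mathcal S_0$, because the draws are dense near $w_0$. Its expectation thus has a positive limit, while $\varepsilon\to0$.

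**(b)** Let $X_s$ be the closure of the set of feature vectors $\phi(s,a)$ at state $s$. Its diameter $b(s)$ is integrable, so $X_s$ is compact for almost every $s$. Let $X_s^*$ be the set of maximizers of $w_0^\top x$ on $X_s$. Put $\widehat x=\phi(s,\widehat\pi(s))$, and let $x^*$ be a nearest point of $X_s^*$ to $\widehat x$.

The point $\widehat x$ maximizes the continuous function $x\mapsto\min_ww^\top x$ on $X_s$, where $w$ ranges over the retained draws or over $\mathcal W$. If $w$ attains this minimum at $x^*$, then $w^\top\widehat x\ge w^\top x^*$. Hence the regret at $s$ satisfies
$$
w_0^\top(x^*-\widehat x)\le(w_0-w)^\top(x^*-\widehat x)\le\rho\,\operatorname{dist}(\widehat x,X_s^*)\le\rho\,b(s).
$$
Let $d(s,t)$ be the largest distance to $X_s^*$ among points of $X_s$ with regret at most $t\,b(s)$. The display gives $\mathcal R\le\rho\,\mathbb Ed(S,\rho)$, with $\rho$ held fixed in the expectation. By compactness, $d(s,t)\downarrow0$ as $t\downarrow0$, and $d(s,t)\le b(s)$. Dominated convergence gives $\mathbb Ed(S,t)\to0$, so $\mathcal R=o_P(n^{-1/2})$.

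**(c)** Consider the event that $\Omega_n$ occurs but $\mathcal W$ does not contain the ball of radius $t/\sqrt n$ about $w_0$. By Proposition 1 and continuity of the $\chi^2_p$ law, the limit superior of its probability tends to zero as $t\downarrow0$.

Fix $t$ and a nonempty open set $F\subset\{|h|<t\}$. By Step 3 of B.1, either sampling law gives $w_0+F/\sqrt n$ the mass $\mathcal N(I^{-1}\Delta_n,I^{-1})(F)+o_P(1)$. This mass is bounded away from zero in probability. So some draw lands in that set with probability tending to one as $n,N\to\infty$.

Suppose $\mathcal W$ contains the ball. Taking $F$ to be each of the ball's open orthants gives $\varepsilon=0$ for BLBM, as in B.2. Taking $F$ to be the whole ball gives $\sqrt n\,\varepsilon\le Ct$ when $\omega(w)\le C|w-w_0|$ near $w_0$. Letting $t\downarrow0$ proves both claims. ∎
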